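# First-Order Rewritability under Linear and Forward-Deterministic Dependencies

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when reasoning about tuple-deletion repairs can be rewritten into first-order logic. For linear dependencies with disjunction and arbitrary inequalities, we prove that weak consistency and the entailment of a Boolean union of conjunctive queries are each rewritable exactly when consistent subsets of bounded size suffice as witnesses. This remains true on forward-deterministic databases. On such databases, the characterization of weak consistency extends to non-linear dependencies, provided that the number of facts tested is bounded or that all cycles consist of linear dependencies. The proofs rest on a new preservation theorem for finite structures, which generalizes Rossman's homomorphism preservation theorem. We also show that rewritability of weak consistency is undecidable, already for inclusion dependencies on forward-deterministic databases, and that it can fail without LOGSPACE-hardness.

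## 1 Introduction

*Consistent query answering (CQA)* [2] gives a meaning to queries over a database that violates its constraints, by evaluating them over the *repairs* of the database. Under the *tuple-deletion semantics*, the repairs are the maximal consistent subsets.

Marconi and Rosati [18] studied this setting for *disjunctive embedded dependencies with inequalities*. They considered *linear* and *acyclic* dependencies, and introduced *forward-deterministic (FDET)* ones. The FDET condition depends on the data: each requirement raised by a dependency can be met by at most one set of facts of the database. A foreign key whose target key is not violated is a typical case.

We consider two of their decision problems:

1. *weak consistency*, which asks whether a given set of facts lies in some consistent subset of the database;
2. *query entailment*, which asks whether a Boolean union of conjunctive queries with inequalities (BUCQ) holds in all repairs.

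Every first-order (FO) rewriting in [18] assumes acyclicity. For acyclic linear and acyclic FDET dependencies, a fact that can be kept at all can be kept with the support of boundedly many other facts. Our question is whether such a bound is the *only* possible reason for FO-rewritability.

There are two grounds for doubt. First, the classical result of this kind, that an FO-definable Datalog query is bounded, is false for Datalog with inequalities [1]. Second, a rewriting for FDET dependencies need only be correct on a restricted class of databases, and preservation theorems can fail under such restrictions [10]. Nevertheless, the answer is positive in all the cases of Table 1.

| Dependencies $\Sigma$ | Problem | FO-rewritable iff | Result |
|---|---|---|---|
| Linear | entailment of a BUCQ $Q$ | $Q$ is bounded | Theorem 4 |
| Linear | weak consistency | $\Sigma$ is $1$-bounded | Theorem 3 |
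| FDET | weak consistency of at most $m$ facts | $\Sigma$ is $m$-bounded | Theorem 2 |
| FDET, only linear dependencies on cycles | weak consistency | $\Sigma$ is $m_\Sigma$-bounded | Theorem 3 |

*Table 1. Boundedness is defined in Section 4, and $m_\Sigma$ is an explicit constant. The results hold on every class of databases defined by finitely many denial constraints. In the last two rows, $\Sigma$ must be FDET for all members of the class.*

We also prove the following.

- Suppose that an FO sentence does not notice, on finite structures, the addition of one more copy of a piece that already has many disjoint copies. Then it is equivalent on finite structures to a Boolean combination of conjunctive queries with inequalities (Theorem 1). This is our main tool.
- The homomorphism preservation theorem holds on the databases that satisfy any given finite set of denial constraints, such as keys (Corollary 2).
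- FO-rewritability of weak consistency is undecidable, both for inclusion dependencies on FDET databases and for linear dependencies on all databases (Theorem 6).
- In both settings, weak consistency can be neither FO-rewritable nor LOGSPACE-hard under $\mathrm{AC}^0$ reductions (Theorem 7). So the characterizations cannot be proved by the usual LOGSPACE-hardness arguments.

Section 2 discusses earlier work, and Sections 3 and 4 give the definitions. Section 5 proves the preservation theorem, which we apply to weak consistency in Section 6 and to query entailment in Section 7. Section 8 contains the last two results above, and Section 9 concludes.

## 2 Related work

The complexity of repair checking and CQA under tuple deletion was studied for many classes of constraints in [8, 9]. Hannula and Hella [12] derive further bounds for inclusion dependencies from fragments of inclusion logic. The work closest to ours is [18] and its continuation [19], where weak consistency is called *recoverability*. Both give sufficient syntactic conditions for FO-rewritability.

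Exact characterizations are known in other settings, such as self-join-free queries under primary keys [15] and ontology-mediated queries in $\mathcal{EL}$ [17]. There, every problem that is not FO-rewritable is at least LOGSPACE-hard.

Ajtai and Gurevich [1] proved that FO-definable Datalog queries are bounded. Rossman [21] proved more generally that an FO sentence preserved under homomorphisms between finite structures is equivalent, on finite structures, to a union of conjunctive queries. His theorem yields our Theorem 4 for inclusion dependencies, inequality-free queries and unrestricted databases. It does not apply in general: inequalities destroy preservation under homomorphisms, and his construction duplicates facts, which destroys the FDET condition. Versions for sparse classes appear in [3], with corrections and counterexamples in [10]. Our classes need not be sparse.

The plan of Section 5, which is to enlarge a finite structure repeatedly by pieces that fold back onto it, comes from [21]. Families of disjoint copies are used in the model theory of graphs with forbidden subgraphs [7]. What we add is a rule for choosing the pieces that respects inequalities, and the elimination argument of Lemma 4. The encoding in Section 8 follows the classical translation of word problems into functional and inclusion dependencies [6].

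## 3 Preliminaries

### 3.1 Databases, dependencies and queries

We follow [18]. A *database* is a finite set of facts over a finite relational schema. A nullary predicate $\bot$ is false in every database.

A *CQ* is an existentially quantified conjunction of atoms and inequalities. A *BUCQ* is a finite disjunction of CQs without free variables, in which each variable of a CQ occurs in one of its atoms. A *dependency* is a sentence

$$\forall\bar x\,(\gamma\to q_1\vee\dots\vee q_r).$$

Its *body* $\gamma$ is a conjunction of at least one atom and any number of inequalities, and every variable of $\bar x$ occurs in an atom of $\gamma$. Its *head* is a disjunction of CQs, whose quantified variables occur in their atoms. Throughout, $\Sigma$ is a finite set of dependencies, and a database is *consistent* if it satisfies $\Sigma$.

A *match* of a conjunction is an assignment to its variables that makes it true. A *trigger* is a match of the body of a dependency. A *head match* for a trigger extends it to a match of some $q_i$. Its *image* is the set of facts to which it sends the atoms of $q_i$.

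### 3.2 Subclasses of dependencies and databases

A dependency is *linear* if its body has one atom. The *dependency graph* of $\Sigma$ has an edge from $\tau$ to $\tau'$ if some predicate occurs both in the head of $\tau$ and in the body of $\tau'$. We call $\Sigma$ *cycle-linear* if every dependency on a cycle of this graph is linear. This covers acyclic sets, linear sets, and linear sets extended with *denial constraints*, which are dependencies with head $\bot$.

The set $\Sigma$ is *FDET for $\mathcal D$* if every trigger in $\mathcal D$ has at most one image in $\mathcal D$. We write $\mathrm{FDET}(\Sigma)$ for the class of these databases.

A *denial class* is the class of all databases that falsify a given BUCQ or, equivalently, that satisfy a given finite set of denial constraints. Denial classes are closed under subsets. The class of all databases is one of them.

We fix a finite nonempty set $C$ containing the constants of all the formulas under discussion. For a finite set of facts $M$, let $q_M$ be the Boolean CQ obtained by replacing the elements outside $C$ with variables, required to differ from each other and from the members of $C$. It says that the database contains an isomorphic copy of $M$, where isomorphisms fix $C$.

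**Proposition 1.** *$\mathrm{FDET}(\Sigma)$ is a denial class.*

*Proof.* A failure of the FDET condition is witnessed by the facts of one trigger and of two distinct images. These facts form a set $M$ of bounded size, and every database containing a copy of $M$ also fails the condition. Take the disjunction of the finitely many queries $q_M$. ∎

### 3.3 Structures

A *structure* consists of a set of elements that includes $C$ and a set of facts over these elements. It may be infinite, and an element need not occur in any fact. Homomorphisms fix $C$. An *embedding* is an injective homomorphism; it need not reflect facts. If $B$ contains $A$, a *retraction* is a homomorphism $B\to A$ that is the identity on $A$.

A *conjunctive formula* is an arbitrary existentially quantified conjunction of atoms, equalities and inequalities. A *basic formula* is a Boolean combination of conjunctive formulas.

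The *elements of a match* are the values of its variables together with $C$. We often use the fact that a homomorphism that is injective on the elements of a match sends it to a match.

## 4 Repairs and Decision Problems

A *repair* of $\mathcal D$ is a maximal consistent subset of $\mathcal D$. A set $\mathcal D'\subseteq\mathcal D$ is *weakly consistent* in $\mathcal D$ if it is contained in a consistent subset of $\mathcal D$.

If $\Sigma$ is linear, a union of consistent sets is consistent, so the repair is unique. The two entailment semantics of [18], over all repairs and over their intersection, then coincide. We say that $\mathcal D$ *entails* a BUCQ $Q$ if its repair satisfies $Q$. This happens iff some consistent subset of $\mathcal D$ satisfies $Q$.

As in [18], a pair $\mathcal D'\subseteq\mathcal D$ is represented by $\mathcal D\cup\mathit{aux}(\mathcal D')$, where $\mathit{aux}$ replaces each predicate with a fresh copy.

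**Definition 1 (Rewritability).** A problem is *FO-rewritable on* a class $\mathcal K$ if some domain-independent FO sentence decides all its instances with $\mathcal D\in\mathcal K$.

**Definition 2 (Boundedness).** Let $\mathcal K$ be a denial class.

- $\Sigma$ is *$m$-bounded on $\mathcal K$* if there is an $n$ such that, for all $\mathcal D\in\mathcal K$, every weakly consistent set of at most $m$ facts lies in a consistent subset of $\mathcal D$ with at most $n$ facts.
- A BUCQ $Q$ is *bounded for $\Sigma$ on $\mathcal K$* if there is an $n$ such that every consistent $\mathcal D\in\mathcal K$ satisfying $Q$ has a consistent subset with at most $n$ facts that satisfies $Q$.

## 5 A preservation theorem

In this section we prove a result about finite structures that does not involve dependencies.

### 5.1 Cloning

A *pattern* $P=(X,Y,F)$ consists of disjoint finite sets $X$ and $Y\neq\emptyset$, and a set $F$ of facts over $X\cup Y$, each of which contains an element of $Y$. Its size is $|P|=|X|+|Y|$.

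Given a structure $A$ and a map $u:X\to A$, we obtain $A\oplus_uP$ by adding $Y$ as a set of fresh elements and adding the facts of $F$, with each $x\in X$ replaced by $u(x)$. The set of fresh elements is called a *petal*.

A *copy* of $(P,u)$ in $A$ is an injective map $e:Y\to A\setminus u(X)$ such that $u\cup e$ sends $F$ to facts of $A$. A copy extends to a retraction $\rho_e:A\oplus_uP\to A$. This retraction is injective on every set that is disjoint from $e(Y)$.

**Definition 3 (Clone).** A *threshold* is a nondecreasing function $t$ from positive integers to positive integers. The structure $A\oplus_uP$ is a *$t$-clone* of $A$ if $(P,u)$ has $t(|P|)$ copies in $A$ with pairwise disjoint ranges.

**Lemma 1.** *For every basic sentence there is a number $w$ such that, if $t>w$ everywhere, the sentence has the same value in a structure and in its $t$-clones. In particular, every denial class is closed under $t$-clones for all sufficiently large $t$.*

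*Proof.* It suffices to consider a conjunctive sentence. Let $w$ bound the number of elements of a match. Given a match in the clone, one of the disjoint copies $e$ avoids its elements, and $\rho_e$ sends it to a match in $A$. The converse is clear. ∎

The main result of this section is a converse of Lemma 1.

**Theorem 1.** *Let $t$ be a threshold and let $\mathcal C$ be a class of finite structures closed under $t$-clones. Let $\varphi$ be an FO sentence that has the same value in each $A\in\mathcal C$ and in its $t$-clones. Then $\varphi$ is equivalent on $\mathcal C$ to a basic sentence.*

We will remove the quantifier blocks of $\varphi$ one at a time, starting from the innermost ones. We first need a standard compactness argument.

**Lemma 2.** *Let $\chi(\bar x)$ be an FO formula. Suppose that $A\models\chi(\bar a)$ implies $B\models\chi(\bar b)$ for all structures $A,B$, finite or not, that admit embeddings $f:A\to B$ and $g:B\to A$ with $f(\bar a)=\bar b$ and $g(\bar b)=\bar a$. Then $\chi$ is equivalent to a basic formula.*

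*Proof.* By compactness, it suffices to show that $\chi$ has the same value in $(A,\bar a)$ and $(B,\bar b)$ whenever these satisfy the same conjunctive formulas. We may assume that $A$ and $B$ are $\omega$-saturated.

Call a finite partial map between them *good* if it preserves all conjunctive formulas. The maps $\bar a\mapsto\bar b$ and $\bar b\mapsto\bar a$ are good. A good map extends to any further element $c$. Indeed, conjunctive formulas are closed under conjunction and existential quantification. So those true of $c$ over the domain of the map are finitely satisfiable over its range, and saturation supplies an image for $c$.

Interleave such extensions, in both directions, with closure under Skolem functions. After countably many steps we obtain elementary substructures $A_0$ and $B_0$, and embeddings $A_0\to B_0$ and $B_0\to A_0$ that exchange $\bar a$ and $\bar b$. The hypothesis applies to these in both directions. ∎

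### 5.2 Adding all admissible petals

Fix positive integers $p$ and $s$. A structure $B$ containing $A$ *folds onto* $A$ if, for every set $V$ of at most $s$ elements of $B$, some retraction $B\to A$ is injective on $V$. A pair $(P,u)$ is *admissible in $A$* if $A\oplus_uP$ folds onto $A$.

Choose one pattern from each of the finitely many isomorphism classes of size at most $p$. Let $T(A)$ be obtained from $A$ by adding $p$ separate petals for each admissible pair $(P,u)$ with $P$ among the chosen patterns. We name the new elements $(P,u,i,y)$, where $1\le i\le p$ and $y\in Y$. No fact meets two petals.

**Lemma 3.**

*(a) $T(A)$ folds onto $A$.*

*(b) Every embedding $f:A\to B$ extends to an embedding $T(A)\to T(B)$, given by $(P,u,i,y)\mapsto(P,f\circ u,i,y)$.*

*(c) If $A$ is finite and $s\ge p\cdot t(p)$, then $T(A)$ is obtained from $A$ by finitely many $t$-cloning steps.*

*Proof.* (a) Let $|V|\le s$. We map the petals into $A$ one at a time. For a petal that meets $V$, apply admissibility to the set formed by its elements in $V$, by $V\cap A$, and by the images already chosen for elements of $V$. This set has at most $s$ elements. For the other petals use any retraction. The union of these maps is a retraction that is injective on $V$.

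(b) We only need to show that $(P,f\circ u)$ is admissible in $B$. Let $V\subseteq B\cup Y$ have at most $s$ elements. Choose a retraction $\rho:A\oplus_uP\to A$ that is injective on $(V\cap Y)\cup f^{-1}(V\cap B)$. The map that is the identity on $B$ and $f\circ\rho$ on $Y$ is a retraction that is injective on $V$.

(c) Let $(P,u)$ be admissible, and suppose that $j<t(p)$ disjoint copies have been found. Their ranges, together with $Y$ and $u(X)$, have at most $(j+1)p\le s$ elements. A retraction injective on this set gives a further disjoint copy. Hence $(P,u)$ has $t(p)$ disjoint copies in $A$. They remain copies while other petals are added, so each addition is a $t$-cloning step. ∎

We denote the extension in (b) again by $f$. These extensions commute with composition.

The next lemma is the central step. Note that its bound on $p$ does not depend on $s$.

**Lemma 4.** *For every basic formula $\theta(\bar x,\bar z)$ there is a $p_0$ such that the following holds for all $p\ge p_0$ and all $s$. Let $f:A\to B$ and $g:B\to A$ be embeddings. Let $\bar a$ in $T(A)$ and $\bar b$ in $T(B)$ satisfy $f(\bar a)=\bar b$ and $g(\bar b)=\bar a$. If $T(A)\models\exists\bar z\,\theta(\bar a,\bar z)$, then $T(B)\models\exists\bar z\,\theta(\bar b,\bar z)$.*

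*Proof.* Let $\theta$ be a Boolean combination of the conjunctive formulas $q_1,\dots,q_r$. Let $p_0$ be $|C|+|\bar x|+|\bar z|$ plus the total number of quantified variables in the $q_j$.

Suppose that $T(A)\models\theta(\bar a,\bar c)$. Choose a set $W$ of at most $p_0$ elements that contains $C$, $\bar a$, $\bar c$, and the elements of one match of each true formula $q_j(\bar a,\bar c)$. We will find $\bar d$ such that $(\bar b,\bar d)$ satisfies exactly the same $q_j$.

*Step 1: periodic elements.* The map $h=g\circ f$ is an embedding of $T(A)$ into itself. Let $W_0$ be the set of elements of $W$ fixed by some positive power of $h$, and let $Y=W\setminus W_0$. The set $W_0$ contains $C$ and $\bar a$.

Since $h$ is injective, for $y,y'\in Y$ there is at most one $n\geq 0$ with $h^n(y)=y'$. Choose a positive $N$ that exceeds all these numbers and is a multiple of the period of each element of $W_0$. Replacing $g$ with $h^{N-1}\circ g$ keeps the hypotheses and replaces $h$ with $h^N$. We may therefore assume that

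$$h\text{ fixes }W_0\text{ pointwise, and }Y,\ h(Y),\ h^2(Y),\dots\text{ are pairwise disjoint.}$$

If $Y$ is empty, take $\bar d=f(\bar c)$. Then $f$ and $g$ exchange $(\bar a,\bar c)$ and $(\bar b,\bar d)$, and we are done. Assume from now on that $Y\ne\emptyset$.

*Step 2: a pattern.* Let $F$ be the set of facts of $T(A)$ that lie within $W$ and contain an element of $Y$. Let $X$ be the set of elements of $W_0$ that occur in $F$.

We claim that $X\subseteq A$. Suppose that $h$ fixes a new element $(P',v,i,y)$. Then $h\circ v=v$, so $h$ fixes its whole petal and the range of $v$. Every fact containing this element thus consists of fixed elements, and does not belong to $F$. This proves the claim.

Hence $P=(X,Y,F)$ is a pattern of size at most $p$, and $u=f|_X$ maps $X$ into $B$.

*Step 3: $(P,u)$ is admissible in $B$.* Let $V$ be a set of at most $s$ elements of $B\oplus_uP$. The sets $fh^i(Y)$ are pairwise disjoint, so one of them avoids $V\cap B$. For this $i$, let $\pi$ be the identity on $B$ and $fh^i$ on $Y$. Since $fh^i$ agrees with $u$ on $X$, the map $\pi$ is a homomorphism $B\oplus_uP\to T(B)$. It is injective on $V$. By Lemma 3(a), some retraction $T(B)\to B$ is injective on $\pi(V)$. Its composition with $\pi$ is the required retraction.

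*Step 4: the choice of $\bar d$.* By Step 3, $T(B)$ has $p$ petals for $(P,u)$. Since $|W_0|<p$, one of them, say $Y^*$, is disjoint from $f(W_0)$. Define $e:W\to T(B)$ as $f$ on $W_0$ and as the natural bijection $Y\to Y^*$ on $Y$. This map is injective, fixes $C$, preserves all facts within $W$, and sends $\bar a$ to $\bar b$. Put $\bar d=e(\bar c)$. By the choice of $W$, every $q_j$ true of $(\bar a,\bar c)$ is true of $(\bar b,\bar d)$.

*Step 5: no other $q_j$ becomes true.* Take a match of $q_j(\bar b,\bar d)$ in $T(B)$, and let $V$ consist of its elements together with $e(W)$. For $i\ge0$, define $e_i:V\to T(A)$ as $e^{-1}$ on $Y^*$ and as $h^ig$ on $V\setminus Y^*$. Then $e_i\circ e$ is the identity on $W$.

The map $e_i$ preserves the facts within $V$. A fact that meets $Y^*$ is the image under $e$ of a member of $F$, and is sent back to that member. Every other fact is mapped by the homomorphism $h^ig$.

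For $v\in V\setminus Y^*$ and $y\in Y$, the equation $h^ig(v)=y$ holds for at most one $i$, because $y$ is not periodic. So $e_i$ is injective for all large $i$. It then sends our match to a match of $q_j(\bar a,\bar c)$.

Therefore $T(B)\models\theta(\bar b,\bar d)$. ∎

### 5.3 Proof of Theorem 1

We first observe that $T(A)$ is FO-interpretable in $A$, uniformly for all structures. A new element $(P,u,i,y)$ has *shape* $(P,i,y)$ and *support* $u$, viewed as a tuple over $A$. An element of $A$ has a special shape and is its own support. There are finitely many shapes.

Admissibility of $(P,u)$ is an FO property of $u$: one quantifies universally over the at most $s$ elements of $V\cap A$, and existentially over the images of $Y$. Equalities and facts between elements of given shapes are quantifier-free properties of their supports.

Consequently, for every tuple of shapes $\sigma$ there is a formula $\delta^\sigma$ saying that its arguments are supports of elements of $T(A)$ with those shapes. For every FO formula $\psi$, there is also a formula $\psi^\sigma$ saying in addition that these elements satisfy $\psi$ in $T(A)$. We have

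$$(\neg\psi)^\sigma\equiv\delta^\sigma\wedge\neg\psi^\sigma,\qquad(\psi_1\wedge\psi_2)^\sigma\equiv\psi_1^\sigma\wedge\psi_2^\sigma,\qquad(\exists\bar z\,\psi)^\sigma\equiv\bigvee_{\sigma'}\exists\bar v\,\psi^{\sigma\sigma'},\tag{1}$$

where $\sigma'$ ranges over the shapes for $\bar z$, and $\bar v$ lists the corresponding support variables.

Say that basic formulas have *level* $0$. A formula has level $j+1$ if it is a Boolean combination of formulas $\exists\bar z\,\psi$, with $\psi$ of level $j$ and $\bar z$ possibly empty. Every FO formula is equivalent to one of some level. We argue by induction on the level of $\varphi$, the case of level $0$ being trivial.

Let $\varphi$ have level $j+1$. Its innermost blocks are finitely many formulas $\psi=\exists\bar z\,\theta$ with $\theta$ basic. Choose $p$ large enough for Lemma 4 to apply to all of them, and then put $s=p\cdot t(p)$.

By Lemmas 3(b) and 4, each corresponding formula $\psi^\sigma$ satisfies the hypothesis of Lemma 2. By Lemma 3(b), so does each $\delta^\sigma$. All these formulas are therefore equivalent to basic ones. Using (1), we obtain a sentence $\varphi'$ of level $j$ such that $A\models\varphi'$ iff $T(A)\models\varphi$.

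For $A\in\mathcal C$, Lemma 3(c) and the hypotheses give $T(A)\models\varphi$ iff $A\models\varphi$. So $\varphi'$ is equivalent to $\varphi$ on $\mathcal C$. In particular, $\varphi'$ satisfies the hypotheses of the theorem, and the induction applies to it. ∎

### 5.4 Consequences

**Corollary 1.** *Under the hypotheses of Theorem 1, there is an $n$ such that every $A\in\mathcal C$ has a set $M$ of at most $n$ facts with the following property. Every $B\in\mathcal C$ obtained from $A$ by deleting facts outside $M$ agrees with $A$ on $\varphi$.*

*Proof.* Write $\varphi$ on $\mathcal C$ as a Boolean combination of conjunctive sentences. For each of them that holds in $A$, put the facts of one match into $M$. Then $A$ and $B$ agree on all of them. ∎

From now on we identify a class of databases with the class of finite structures whose facts form a database in it. This is harmless for domain-independent sentences.

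**Corollary 2.** *Let $\mathcal K$ be a denial class. A domain-independent FO sentence preserved under homomorphisms between members of $\mathcal K$ is equivalent on $\mathcal K$ to a BUCQ without inequalities.*

*Proof.* A structure and its clones map homomorphically to each other. By Lemma 1 and Corollary 1, every model in $\mathcal K$ contains a model with at most $n$ facts. Take the disjunction of the queries $q_M$, with their inequalities removed, over these small models $M\in\mathcal K$. ∎

## 6 Checking weak consistency

We first show that cloning does not affect weak consistency for linear or FDET dependencies. In the linear case, a single retraction need not preserve consistency, since it may violate an inequality. We use several retractions at once.

**Lemma 5.** *Let $\Sigma$ be linear and let $Q$ be a BUCQ. For all sufficiently large thresholds $t$, the following holds. If $\mathcal D^+$ is a $t$-clone of $\mathcal D$ and $N^+\subseteq\mathcal D^+$ is consistent, then there is a consistent $N$ with $N^+\cap\mathcal D\subseteq N\subseteq\mathcal D$. Moreover, $N$ can be chosen to satisfy $Q$ if $N^+$ does.*

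*Proof.* Let $w$ bound the number of elements of a head match or a match of $Q$. Let $a(p)$ be the number of possible facts over $p$ elements. We require

$$t(p)>w\,\bigl(a(p)\,|\Sigma|+2\bigr).$$

Let the cloned pattern have size $p$, and fix $t(p)$ disjoint copies of it. The set $N^+\setminus\mathcal D$ has at most $a(p)$ facts. By linearity, each of them gives at most $|\Sigma|$ triggers. Choose a head match in $N^+$ for each such trigger. Let $Z$ consist of $C$ and the elements of the chosen matches.

Call a copy *good* if its range avoids $Z$. More than $w$ of the copies are good. Define

$$N=\bigcup_{e\text{ good}}\rho_e(N^+).$$

Clearly $N^+\cap\mathcal D\subseteq N\subseteq\mathcal D$. Consider a trigger in $N$, and let $\alpha$ be its only fact.

Suppose first that $\alpha\in N^+\cap\mathcal D$. The trigger has a head match in $N^+$, and some good copy $e$ avoids the at most $w$ elements of this match. Then $\rho_e$ sends it to a head match in $N$ for the same trigger.

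Otherwise, $\alpha=\rho_e(\beta)$ for a good copy $e$ and a fact $\beta\in N^+\setminus\mathcal D$. The elements of $\beta$ lie in $Y\cup u(X)$, and $\rho_e$ is injective on $Y\cup u(X)\cup C$. So our trigger is the image under $\rho_e$ of a trigger on $\beta$. The head match chosen for the latter has its elements in $Z$, on which $\rho_e$ is injective. Its image under $\rho_e$ is the required head match in $N$.

Hence $N$ is consistent. A match of $Q$ in $N^+$ is transferred to $N$ as in the first case. ∎

**Lemma 6.** *Let $\Sigma$ be arbitrary. For all sufficiently large thresholds $t$, the following holds. If $\mathcal D^+$ is a $t$-clone of $\mathcal D\in\mathrm{FDET}(\Sigma)$ and $N^+\subseteq\mathcal D^+$ is consistent, then $N^+\cap\mathcal D$ is consistent.*

*Proof.* By Proposition 1 and Lemma 1, we may assume that $\mathcal D^+\in\mathrm{FDET}(\Sigma)$. A trigger in $N^+\cap\mathcal D$ has a head match in $N^+$, say with image $M$. Choose a copy $e$ that avoids the elements of this match. Then $\rho_e(M)\subseteq\mathcal D$ is an image for the same trigger. By the FDET condition, $M=\rho_e(M)$, so $M\subseteq N^+\cap\mathcal D$. ∎

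**Theorem 2.** *Let $\mathcal K$ be a denial class and let $m\ge1$. Suppose that $\Sigma$ is linear or that $\mathcal K\subseteq\mathrm{FDET}(\Sigma)$. Weak consistency of sets of at most $m$ facts is FO-rewritable on $\mathcal K$ iff $\Sigma$ is $m$-bounded on $\mathcal K$.*

*Proof.* Suppose that $\Sigma$ is $m$-bounded with bound $n$. There are finitely many isomorphism types of consistent sets with at most $n$ facts. An FO sentence can say that $\mathcal D$ contains such a set and that this set includes $\mathcal D'$.

Conversely, let $\varphi$ be a rewriting. Let $\mathcal C$ consist of the structures $\mathcal D\cup\mathit{aux}(\mathcal D')$ with $\mathcal D'\subseteq\mathcal D\in\mathcal K$ and $|\mathcal D'|\le m$. Choose $t>m$ large enough for Lemma 1 to apply to $\mathcal K$, and for Lemma 5 or Lemma 6 to apply to $\Sigma$.

A pattern used in a $t$-clone of a member of $\mathcal C$ has no auxiliary fact, since its disjoint copies would give more than $m$ auxiliary facts. So the clone has the form $\mathcal D^+\cup\mathit{aux}(\mathcal D')$, where $\mathcal D^+$ is a $t$-clone of $\mathcal D$, and it belongs to $\mathcal C$. By Lemma 5 or 6, $\mathcal D'$ is weakly consistent in $\mathcal D^+$ iff it is weakly consistent in $\mathcal D$. Thus Corollary 1 applies to $\varphi$ and gives a bound $n$.

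Now let $\mathcal D'$ be weakly consistent in $\mathcal D$. Keep $\mathcal D'$, $\mathit{aux}(\mathcal D')$ and the facts supplied by the corollary, and delete all other facts. The result lies in $\mathcal C$ and satisfies $\varphi$. So $\mathcal D'$ is weakly consistent in a subset of $\mathcal D$ with at most $n+m$ facts. ∎

We can remove the restriction on the size of $\mathcal D'$ for cycle-linear dependencies. Put $m_\Sigma=k^{|\Sigma|+1}$, where $k$ is the largest number of atoms in a body. For linear $\Sigma$ we have $m_\Sigma=1$.

**Theorem 3.** *Let $\mathcal K$ be a denial class. Suppose that $\Sigma$ is linear, or that $\Sigma$ is cycle-linear and $\mathcal K\subseteq\mathrm{FDET}(\Sigma)$. Weak consistency is FO-rewritable on $\mathcal K$ iff $\Sigma$ is $m_\Sigma$-bounded on $\mathcal K$.*

*Proof.* Necessity follows from Theorem 2. For sufficiency, we show that $\mathcal D'$ is weakly consistent whenever all its subsets with at most $m_\Sigma$ facts are. We can then quantify universally over these subsets and use Theorem 2.

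For linear $\Sigma$ the claim follows from closure under unions. In the other case we adapt the counting argument used in [18] for acyclic dependencies.

The *forward closure* of $\mathcal D'$ is obtained by repeatedly adding the image in $\mathcal D$, if there is one, of each trigger in the current set. By the FDET condition, it lies in every consistent subset of $\mathcal D$ that contains $\mathcal D'$. So $\mathcal D'$ fails to be weakly consistent iff its closure contains a trigger with no image in $\mathcal D$.

Each of the at most $k$ facts of such a trigger has a finite derivation tree with leaves in $\mathcal D'$. An internal node is an application of a dependency, and its children are the facts of the body. Along a branch, the dependencies form a walk in the dependency graph. Hence a non-linear dependency occurs at most once on each branch, and the tree has at most $k^{|\Sigma|}$ leaves. The leaves of all these trees form a subset of $\mathcal D'$ with at most $m_\Sigma$ facts that is not weakly consistent. ∎

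**Example 1.** Theorem 3 needs the restriction on cycles. The dependency $M(x)\wedge S(x,y)\to M(y)$ is FDET for every database, and it is $m$-bounded for every $m$. However, its weak consistency problem expresses graph unreachability, so it is not FO-rewritable.

## 7 Query entailment

For linear dependencies, we obtain a characterization for each individual query.

**Theorem 4.** *Let $\Sigma$ be linear, let $\mathcal K$ be a denial class, and let $Q$ be a BUCQ. The following are equivalent:*

*(a) entailment of $Q$ is FO-rewritable on $\mathcal K$;*

*(b) entailment of $Q$ is defined on $\mathcal K$ by a BUCQ;*

*(c) $Q$ is bounded for $\Sigma$ on $\mathcal K$.*

*Proof.* Assume (a). By Lemmas 1 and 5, for a large threshold $t$ the class $\mathcal K$ is closed under $t$-clones, and cloning does not affect the entailment of $Q$. Corollary 1 then gives an $n$ such that every $\mathcal D\in\mathcal K$ entailing $Q$ has a subset with at most $n$ facts that entails $Q$. The repair of this subset is the witness required by (c).

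Assume (c), with bound $n$. Take the disjunction of the queries $q_M$ over the isomorphism types of consistent sets $M$ that satisfy $Q$ and have at most $n$ facts. A database satisfying this BUCQ entails $Q$. Conversely, if $\mathcal D\in\mathcal K$ entails $Q$, its repair lies in $\mathcal K$ and so contains such an $M$. This proves (b), which clearly implies (a). ∎

Next we consider all queries together. The repair under linear dependencies can be computed in *rounds*, each of which deletes the facts that carry a trigger with no head match in the current database [18].

**Theorem 5.** *Let $\Sigma$ be linear and let $\mathcal K$ be a denial class. The following are equivalent:*

*(a) weak consistency is FO-rewritable on $\mathcal K$;*

*(b) for every fact $\alpha$, entailment of $\alpha$ is FO-rewritable on $\mathcal K$;*

*(c) for every BUCQ $Q$, entailment of $Q$ is FO-rewritable on $\mathcal K$;*

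*(d) some linear set $\Sigma'$, equivalent to $\Sigma$ on $\mathcal K$, yields the repair of every $\mathcal D\in\mathcal K$ in a single round.*

*Proof.* By Theorem 3, (a) says that $\Sigma$ is $1$-bounded on $\mathcal K$. There are finitely many isomorphism types of facts, so (b) implies (a) by Theorem 4. Clearly (c) implies (b). Under (d) the repair is FO-definable, and substituting its definition into $Q$ gives (c).

Finally, let $\Sigma$ be $1$-bounded with bound $n$. For each isomorphism type of a fact $\alpha$, put one dependency into $\Sigma'$. Its body is $q_{\{\alpha\}}$ without the quantifiers. Its head is the disjunction of the $q_M$, with the variables of $\alpha$ left free, over the isomorphism types of consistent sets $M\ni\alpha$ with at most $n$ facts. An empty disjunction is read as $\bot$.

One round with $\Sigma'$ keeps exactly the facts that lie in a $\Sigma$-consistent subset with at most $n$ facts. On $\mathcal K$, these facts form the repair. In particular, a member of $\mathcal K$ satisfies $\Sigma'$ iff it satisfies $\Sigma$. This proves (d). ∎

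Example 2 below shows that $\Sigma$ itself may need unboundedly many rounds even when these conditions hold.

## 8 Undecidability and an intermediate case

We now apply Theorem 3 to inclusion dependencies that describe group actions.

Take a finite presentation of a group $G$. Add a formal inverse for each generator, with the corresponding relators, and pad the relators so that each has length at least $2$. We use one relation $R$. It has an attribute $1$ and an attribute for each generator. For each relator $b_1\cdots b_n$, it also has fresh attributes $c_2,\dots,c_{n-1}$, which stand for the prefixes of the relator. With $c_1=b_1$ and $c_n=1$, the relator gives the equations $c_{i-1}b_i=c_i$ for $2\le i\le n$.

Let $\Sigma_G$ consist of the inclusion dependencies

$$R[a]\subseteq R[1]\ \text{ for each attribute }a,\qquad R[a,c]\subseteq R[1,b]\ \text{ for each equation }ab=c.$$

Here $R[\bar a]\subseteq R[\bar b]$ says that the $\bar a$-entries of every tuple are the $\bar b$-entries of some tuple. This is a linear dependency without disjunction or inequalities.

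Let $Q_{\mathrm{key}}$ be the BUCQ saying that two different tuples agree on attribute $1$. Let $\Sigma_G^{\ne}$ be obtained by adding the disjuncts of $Q_{\mathrm{key}}$ to every head of $\Sigma_G$.

**Lemma 7.** *The following are equivalent:*

*(a) weak consistency for $\Sigma_G$ is FO-rewritable on $\mathrm{FDET}(\Sigma_G)$;*

*(b) weak consistency for $\Sigma_G^{\ne}$ is FO-rewritable on all databases;*

*(c) the finite-index subgroups of $G$ have bounded index.*

*Proof.* Every head of $\Sigma_G$ prescribes attribute $1$, and $\Sigma_G$ includes $R[1]\subseteq R[1]$. Hence $\Sigma_G$ is FDET for a database iff attribute $1$ is a key of it.

In such a database, let $\Omega$ be the set of key values, and write $x\cdot a$ for entry $a$ of the tuple with key $x$. Consistency says that $x\cdot a\in\Omega$ for every attribute $a$, and that $(x\cdot a)\cdot b=x\cdot c$ for every equation $ab=c$. Since $x\cdot1=x$, every relator then acts as the identity. The consistent databases with a key are therefore exactly the tables of the actions of $G$ on finite sets.

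It follows that a weakly consistent tuple lies in a least consistent subset, namely the table of its orbit. The possible orbit sizes are the finite indices of subgroups of $G$. By Theorem 3, (a) and (c) are equivalent.

On a database that satisfies the key, $\Sigma_G^{\ne}$ and $\Sigma_G$ have the same consistent subsets. On any other database, each fact together with two tuples violating the key forms a $\Sigma_G^{\ne}$-consistent set. So $\Sigma_G^{\ne}$ is $1$-bounded on all databases iff (c) holds, and Theorem 3 applies again. ∎

**Theorem 6.** *FO-rewritability of weak consistency is undecidable in each of the following cases:*

*(a) for sets $\Sigma$ of inclusion dependencies over one relation, on $\mathrm{FDET}(\Sigma)$;*

*(b) for sets of linear dependencies, on all databases.*

*Proof.* It is undecidable whether a finitely presented group $H$ has a proper subgroup of finite index [5, Theorem A]. Let $G$ be the free product $H*H$.

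If $H$ has no such subgroup, both factors act trivially on every finite set, and so does $G$. Otherwise $H$ has a nontrivial finite quotient $F$, and $G$ maps onto $F*F$. The latter group is infinite and residually finite, so it has arbitrarily large finite quotients. The claim follows from Lemma 7. ∎

**Theorem 7.** *Let $G=\mathrm{SL}_3(\mathbb Z)$. Weak consistency for $\Sigma_G$ on $\mathrm{FDET}(\Sigma_G)$ is not FO-rewritable, and it is not LOGSPACE-hard under $\mathrm{AC}^0$ reductions. The same holds for $\Sigma_G^{\ne}$ on all databases.*

*Proof.* The group $G$ is finitely presented, and reduction modulo primes gives arbitrarily large finite quotients. By Lemma 7, neither problem is FO-rewritable.

Since $G$ has Kazhdan's property (T), the graphs of its finite transitive actions, for a fixed finite generating set, form a family of expanders [16, Chapter 3]. So there is a constant $c$ such that every orbit with at most $n$ elements has diameter at most $c\log n$.

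Let $\mathcal D$ have at most $n$ tuples and satisfy the key, and let $\alpha$ be its tuple with key $x$. Let $B_\alpha$ be the set of tuples whose key is reachable from $x$ in at most $\lceil c\log n\rceil$ steps $y\mapsto y\cdot b$, where $b$ ranges over the generators. If $\{\alpha\}$ is weakly consistent, then $B_\alpha$ is the table of its orbit. Hence $\{\alpha\}$ is weakly consistent iff $B_\alpha$ is consistent.

All the sets $B_\alpha$ can be computed with $O(\log\log n)$ Boolean matrix multiplications. Consistency and the key can be checked in $\mathrm{AC}^0$. By linearity, it suffices to test the facts of $\mathcal D'$ separately. For $\Sigma_G^{\ne}$, a database that violates the key is itself consistent. Both problems therefore have unbounded fan-in circuits of polynomial size and depth $O(\log\log n)$.

Polynomial-size circuits for parity need depth $\Omega(\log n/\log\log n)$ [13]. So parity, which is in LOGSPACE, has no $\mathrm{AC}^0$ reduction to either problem. ∎

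**Example 2.** Higman [14] gave a finitely presented infinite group $G$ with no nontrivial finite quotient. On $\mathrm{FDET}(\Sigma_G)$, the repair consists of the tuples whose entries are all equal, so the conditions of Theorem 5 hold.

Let $I$ be the infinite table of the action of $G$ on itself. If we restrict $I$ to the keys in a large ball, the repair is empty, but the central tuple survives for a number of rounds that grows with the radius. So $\Sigma_G$ needs unboundedly many rounds.

The rewriting also depends on the FDET condition. Suppose that $\Sigma_G$ were $1$-bounded on all databases, with bound $n$, and fix $\alpha\in I$. Homomorphic images of consistent sets are consistent for inclusion dependencies. Hence a BUCQ without inequalities says that $\alpha$ lies in a consistent subset with at most $n$ facts, and this query holds in every finite model of $\Sigma_G$ containing $\alpha$. By the finite controllability of inclusion dependencies [20, 4], such a query also holds in every infinite model containing $\alpha$. But $I$ is such a model, and it has no nonempty finite consistent subset.

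## 9 Conclusions

We have shown that bounded consistent witnesses account for every FO rewriting of weak consistency and of BUCQ entailment under linear dependencies, with arbitrary inequalities and on any denial class. For FDET dependencies, the same holds for weak consistency when the tested set has bounded size or the dependencies are cycle-linear. As with the boundedness of Datalog programs [11], no decidable condition captures all the rewritable cases.

Three questions remain open. The conditions of Theorem 5 make repair checking FO-rewritable, but we have no necessary condition for that problem. We have not characterized weak consistency of unbounded sets under arbitrary FDET dependencies. Finally, our results concern FO-definability, and we do not know whether a problem covered by Table 1 can lie in $\mathrm{AC}^0$ without being FO-rewritable.

## References

[1] M. Ajtai and Y. Gurevich. Datalog vs first-order logic. *J. Comput. Syst. Sci.* 49(3), 1994.

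[2] M. Arenas, L. Bertossi, and J. Chomicki. Consistent query answers in inconsistent databases. *PODS*, 1999.

[3] A. Atserias, A. Dawar, and Ph. G. Kolaitis. On preservation under homomorphisms and unions of conjunctive queries. *J. ACM* 53(2), 2006.

[4] V. Bárány, G. Gottlob, and M. Otto. Querying the guarded fragment. *Log. Methods Comput. Sci.* 10(2), 2014.

[5] M. R. Bridson and H. Wilton. The triviality problem for profinite completions. *Invent. Math.* 202, 2015. arXiv:1401.2273.

[6] A. K. Chandra and M. Y. Vardi. The implication problem for functional and inclusion dependencies is undecidable. *SIAM J. Comput.* 14(3), 1985.

[7] G. Cherlin, S. Shelah, and N. Shi. Universal graphs with forbidden subgraphs and algebraic closure. *Adv. Appl. Math.* 22(4), 1999.

[8] J. Chomicki and J. Marcinkowski. Minimal-change integrity maintenance using tuple deletions. *Inf. Comput.* 197, 2005.

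[9] B. ten Cate, G. Fontaine, and Ph. G. Kolaitis. On the data complexity of consistent query answering. *ICDT*, 2012.

[10] A. Dawar and I. Eleftheriadis. Preservation theorems on sparse classes revisited. arXiv:2405.10887, 2024.

[11] H. Gaifman, H. Mairson, Y. Sagiv, and M. Y. Vardi. Undecidable optimization problems for database logic programs. *J. ACM* 40(3), 1993.

[12] M. Hannula and L. Hella. Complexity thresholds in inclusion logic. arXiv:1903.10706, 2019.

[13] J. Håstad. Almost optimal lower bounds for small depth circuits. *STOC*, 1986.

[14] G. Higman. A finitely generated infinite simple group. *J. London Math. Soc.* 26, 1951.

[15] P. Koutris and J. Wijsen. Consistent query answering for self-join-free conjunctive queries under primary key constraints. *ACM Trans. Database Syst.* 42(2), 2017.

[16] A. Lubotzky. *Discrete Groups, Expanding Graphs and Invariant Measures.* Birkhäuser, 1994.

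[17] C. Lutz and L. Sabellek. A complete classification of the complexity and rewritability of ontology-mediated queries based on the description logic EL. arXiv:1904.12533, 2019.

[18] L. Marconi and R. Rosati. Consistent query answering for expressive constraints under tuple-deletion semantics. arXiv preprint, July 2022.

[19] L. Marconi and R. Rosati. Consistent query answering for existential rules with closed predicates. arXiv:2401.05743, 2024.

[20] R. Rosati. On the finite controllability of conjunctive query answering in databases under open-world assumption. *J. Comput. Syst. Sci.* 77(3), 2011.

[21] B. Rossman. Homomorphism preservation theorems. *J. ACM* 55(3), 2008.
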